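\documentclass[12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{changepage}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\LARGE Coordinate descent solves nonsmooth rank-one symmetric matrix factorization in four sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace*{-15mm}
\begin{center}
\textbf{Abstract}
\end{center}
\vspace*{-4mm}
\begin{adjustwidth}{0.2in}{0.2in}
~~~~ From every initial point and in every dimension, coordinate descent solves $\ell_1$ rank-one symmetric matrix factorization exactly within four sweeps, and three sweeps are not always enough.
\end{adjustwidth}

\section{Introduction}

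This note establishes the following property of coordinate descent.

\begin{theorem}
\label{thm:four}
For all $u\in\mathbb{R}^n$ and every initial point, coordinate descent applied to
\begin{equation*}
f(x):=\frac12\sum_{i,j=1}^n |x_ix_j-u_iu_j|
\end{equation*}
reaches $u$ or $-u$ in at most four sweeps.
\end{theorem}

A step of coordinate descent replaces one coordinate by a global minimizer of $f$ in that coordinate. The coordinate is left unchanged if it is already a minimizer, and other ties are broken arbitrarily. A sweep is a block of consecutive steps in which every coordinate is updated at least once, in any order. Thus the cyclic order $1,\ldots,n,1,\ldots,n,\ldots$ needs at most $4n$ steps. Independent uniformly random coordinates need at most $4n(1+\ln n)$ steps in expectation, by the coupon collector bound. Some rule on ties is necessary: without one, if $u=(1,1,1)$, every cyclic step from $(1,-1,1)$ may flip a sign. The number four is optimal, even in the cyclic order.

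\begin{theorem}
\label{thm:three}
There exist $n$, $u\in\mathbb{R}^n$, and an initial point such that the first $3n$ steps of cyclic coordinate descent reach neither $u$ nor $-u$.
\end{theorem}

The study of the landscape of $f$ began in \cite{josz2018}. Guan and So \cite{guan2024} and Josz and Lai \cite{josz2024} showed that its second-order stationary points are global minima (see \cite{josz2024} for a discussion of the earlier proofs, and \cite{josz2022} for the rectangular case). To our knowledge, the strongest global convergence result for $f$ is due to Cai, Lai, and Li \cite[Corollary 3.3]{cai2026}. If $u$ has no zero entry, the subgradient method with small steps of order $1/k$ converges to $\pm u$ from almost every initial point in a given bounded set. That result is asymptotic, and it fails on an open set of initial points when $u\neq0$ has a zero entry \cite[Proposition 3.2]{cai2026}. Coordinate descent is a common heuristic for $\ell_1$ factorization \cite{meng2013,moutier2020,seraghiti2026}, but those works, which treat general data, give no guarantee of global optimality. In the symmetric case its scalar subproblems are nonconvex, a difficulty avoided in \cite{moutier2020} by discarding the diagonal. Like the results on $f$ cited above, ours concern exact rank-one data, and we make no claim about outliers.

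A benign landscape says little about coordinate descent. The method can cycle on smooth functions \cite{powell1973}, and its classical nonsmooth theory yields stationary points when stationarity in each coordinate implies stationarity \cite{tseng2001}. This implication fails for $f$. If $u=(1,4)$, then both partial subdifferentials at $x=(2,2)$ contain zero, yet $x$ is not stationary by \cite[Lemma 2]{josz2024}. Points of this kind form the last case in the proof of \cite[Lemma 1]{josz2024}. That proof argues one coordinate at a time until it meets them, and then has to move all coordinates at once. This prompted us to ask whether single coordinates suffice to minimize $f$. Theorem \ref{thm:four} says that they do. They also suffice locally, which strengthens \cite[Theorem 1]{josz2024}.

\begin{proposition}
\label{prop:local}
If $x\neq\pm u$, then there exists $w\in\{\pm e_1,\ldots,\pm e_n\}$ such that $f(x+hw)\leqslant f(x)-h^2/2$ for all sufficiently small $h>0$.
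\end{proposition}

Our starting point is the step function $\partial\alpha$ of \cite{josz2018,josz2022,josz2024}. Those works examine it at a fixed point, whereas we follow its jumps along the iterates.

\section{Proof of Theorem \ref{thm:four}}

By changing the signs of coordinates, we assume throughout that $u\geqslant 0$. If $u_i=0$, then $f$ depends on $x_i$ through $|x_i|\sum_{j\neq i}|x_j|+x_i^2/2$, so updating $x_i$ sets it to $0=u_i$. This settles the case $u=0$, and we suppose that $W:=\max_i u_i>0$.

Given $x\in\mathbb{R}^n$ and $i$ with $u_i>0$, let $\tau:=x_i/u_i$ and
\begin{equation*}
\alpha(t):=\sum_{j=1}^n|x_jt-u_j|,\qquad \beta(t):=\sum_{j\neq i}|x_jt-u_j|,\qquad g(t):=\beta(t)+\frac{u_i}{2}|t^2-1|.
\end{equation*}
When $x_i$ is replaced by $tu_i$, the value of $f$ is $u_ig(t)$ plus a constant. The functions $|\tau t-1|$ and $|t^2-1|/2$ have the same one-sided derivatives at $t=\tau$, so that
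\begin{equation}
\label{eq:first}
g'(\tau^\pm)=\alpha'(\tau^\pm).
\end{equation}
This is the formula for the partial subdifferential used in \cite{josz2024}. Since $\alpha(t)=\beta(t)+u_i|\tau t-1|$, we also have
\begin{equation}
\label{eq:second}
g(t)-g(\tau)=\alpha(t)-\alpha(\tau)-\frac{u_i}{2}(t-\tau)^2\qquad\text{if}~~t,\tau\in[-1,1].
\end{equation}
The function $\alpha$ is convex and piecewise affine. Its second derivative is the measure
\begin{equation*}
\mu:=\sum_{x_j\neq0}2|x_j|\,\delta_{u_j/x_j},
\end{equation*}
whose atoms are called jump points. If $|\tau|\leqslant1$, then coordinate $i$ contributes no jump point in $(-1,1)$, so on that interval $\mu$ is also the second derivative of $\beta$.

Suppose that step $p$ updates coordinate $i_p$ and produces the iterate $x^p$. We write $\tau_p,\alpha_p,\beta_p,g_p,\mu_p$ for the above objects at $(x^p,i_p)$, and set $\alpha_{p,j}(t):=|x_j^pt-u_j|$. We call $\tau_p$ the \emph{ratio} of step $p$. Steps with $u_{i_p}=0$ have no ratio, and statements about ratios disregard them. Since $\tau_p$ minimizes $g_p$, \eqref{eq:first} gives
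\begin{equation}
\label{eq:root}
\alpha_p'(\tau_p^-)\leqslant0\leqslant\alpha_p'(\tau_p^+).
\end{equation}
Negating all the iterates yields another run of coordinate descent, with opposite ratios. We refer to this as symmetry.

The proof rests on five lemmas. The first two analyze how a string of ratios in $[1,\infty)$ can end, and the third provides a quantity that never exceeds its value at the end of such a string. The last two show that, up to symmetry, a string that never ends is under way by the end of the second sweep.

\begin{lemma}
\label{lemma:slope}
Let $p<q$ be steps with ratios, $k:=i_q$, and $s\in(0,1]$. If $\tau_p\geqslant1$ and the ratios of the steps strictly between $p$ and $q$ lie in $[1,1/s]$, then
\begin{equation}
\label{eq:termwise}
\alpha_{q,j}'(s^-)\leqslant\alpha_{p,j}'(\tau_p^-)\qquad\text{for all}~~j\neq k,
\end{equation}
and
\begin{equation}
\label{eq:slope}
\beta_q'(s^-)\leqslant-\alpha_{p,k}'(\tau_p^-)=\left\{\begin{array}{rl} x_k^p&\text{if}~~\tau_px_k^p\leqslant u_k,\\ -x_k^p&\text{if}~~\tau_px_k^p>u_k.\end{array}\right.
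\end{equation}
In both cases, the right-hand side is at most $u_k$.
\end{lemma}

\begin{proof}
The left derivative of $t\mapsto|\xi t-u_j|$ at $\lambda>0$ equals $-\xi$ if $\lambda\xi\leqslant u_j$, and $\xi$ otherwise. In particular, it is at least $-u_j/\lambda$. Let $j\neq k$. If $j$ is not updated between $p$ and $q$, then \eqref{eq:termwise} holds by convexity, as $s\leqslant\tau_p$. Otherwise $u_j\leqslant x_j^q\leqslant u_j/s$, and
\begin{equation*}
\alpha_{q,j}'(s^-)=-x_j^q\leqslant-u_j/\tau_p\leqslant\alpha_{p,j}'(\tau_p^-).
\end{equation*}
Summing \eqref{eq:termwise} over $j\neq k$ and using \eqref{eq:root} gives \eqref{eq:slope}.
\end{proof}

\begin{lemma}
\label{lemma:break}
Suppose that $\tau_p\geqslant1$ and that $q$ is the first step after $p$ whose ratio $t:=\tau_q$ is less than $1$. Let $k:=i_q$ and $a:=1/\tau_p$. Then $t\geqslant-1$. If $\tau_p>1$, then moreover $x_k^p<u_k$, $\beta_q'(1^-)\geqslant0$, $t<a$, and
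\begin{equation}
\label{eq:break}
\int_{(t,1)}(s-t)\,d\mu_q(s)<\frac{u_k}{2}(a-t)^2.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lemma:slope} with $s=1$ to the last step before $q$ that has a ratio. We get $\beta_q'(1^-)\leqslant u_k$, so $g_q'(s^\pm)\leqslant u_k+u_ks<0$ for all $s<-1$. Hence $t\geqslant-1$.

Now suppose that $\tau_p>1$. We have
\begin{subequations}
\label{eq:taylor}
\begin{align}
0\leqslant\int_{(t,1)}(s-t)\,d\mu_q(s)&=\beta_q(t)-\beta_q(1)+(1-t)\beta_q'(1^-)\label{eq:taylor_a}\\
&\leqslant(1-t)\left(\beta_q'(1^-)-u_k\frac{1+t}{2}\right).\label{eq:taylor_b}
\end{align}
\end{subequations}
Here \eqref{eq:taylor_a} is an integration by parts, and \eqref{eq:taylor_b} restates $g_q(t)\leqslant g_q(1)$. Thus $\beta_q'(1^-)\geqslant u_k(1+t)/2\geqslant0$. Let $p_1\in[p,q)$ be the last step whose ratio exceeds $1$, and let $r:=x_k^{p_1}/u_k$. Apply Lemma \ref{lemma:slope} to $p_1$ with $s=1$. The second case of \eqref{eq:slope} would make $\beta_q'(1^-)$ negative, so the first case holds. Therefore
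\begin{equation}
\label{eq:r}
\beta_q'(1^-)\leqslant ru_k\qquad\text{and}\qquad t<\frac{1+t}{2}\leqslant r\leqslant\frac{1}{\tau_{p_1}}<1.
\end{equation}
Since $r<1$, none of the steps $p,\ldots,p_1$ updates $k$. This coordinate thus equals $ru_k<u_k$ in each of $x^p,\ldots,x^{p_1}$.

We claim that $r\leqslant a$. If not, there is a last step $p_2\in[p,p_1]$ whose ratio exceeds $1/r$. Lemma \ref{lemma:slope}, applied to $p_2$ with $s=r$, gives $\beta_q'(r^-)\leqslant-ru_k$. Using $g_q(t)\leqslant g_q(1)$, convexity, and \eqref{eq:r}, we find that
\begin{align*}
0\leqslant\frac{u_k}{2}(1-t^2)\leqslant\beta_q(1)-\beta_q(t)&\leqslant(r-t)\beta_q'(r^-)+(1-r)\beta_q'(1^-)\\
&\leqslant ru_k(1+t-2r)\leqslant0.
\end{align*}
This forces $t=-1$ and then $r=0$, contradicting $r>a$. Hence $t<r\leqslant a$. By \eqref{eq:taylor} and \eqref{eq:r}, the integral in \eqref{eq:break} is at most
\begin{equation*}
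u_k(1-t)\left(r-\frac{1+t}{2}\right)=\frac{u_k}{2}\left((r-t)^2-(1-r)^2\right)<\frac{u_k}{2}(a-t)^2.\qedhere
\end{equation*}
\end{proof}

Later steps can create jump points in $(-1,1)$, but only at the expense of existing ones. This is made precise below, where $s_+:=\max\{s,0\}$.

\begin{lemma}
\label{lemma:excess}
If $|\tau_p|\leqslant1$, then for all $q\geqslant p$ and $c\in[0,1]$,
\begin{equation*}
\int(c-|s|)_+\,d\mu_q(s)\leqslant\int(c-|s|)_+\,d\mu_p(s).
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $c>0$. The left-hand side equals $2E_q$, where $E_q:=\sum_j(c|x_j^q|-u_j)_+$. We show that $E_q\leqslant E_p$ by induction on $q$. Let $q>p$. If step $q$ has no ratio, or if $|\tau_q|\leqslant1/c$, then the updated coordinate contributes nothing to $E_q$, and so $E_q\leqslant E_{q-1}$.

Otherwise, we may assume by symmetry that $\tau_q>1/c$. Let $p_1\in[p,q)$ be the last step whose ratio is at most $1/c$, and let $J$ be the set of coordinates updated in steps $p_1+1,\ldots,q$. For $j\in J$ we have $cx_j^q\geqslant u_j$, so the right derivative of $\alpha_{q,j}$ at $1/c$ equals $x_j^q$. That of $\alpha_{p_1,j}$ is at most $|x_j^{p_1}|$. Since $\tau_{p_1}\leqslant1/c<\tau_q$, \eqref{eq:root} yields
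\begin{equation*}
0\geqslant\alpha_q'((1/c)^+)-\alpha_{p_1}'((1/c)^+)\geqslant\sum_{j\in J}\left(x_j^q-|x_j^{p_1}|\right).
\end{equation*}
Consequently,
\begin{equation*}
E_q-E_{p_1}\leqslant\sum_{j\in J}(cx_j^q-u_j)-\sum_{j\in J}(c|x_j^{p_1}|-u_j)\leqslant0,
\end{equation*}
and $E_{p_1}\leqslant E_p$ by the induction hypothesis.
\end{proof}

\begin{lemma}
\label{lemma:heavy}
If step $\ell$ comes after the first sweep and $u_{i_\ell}=W$, then $|\tau_\ell|\geqslant1$.
\end{lemma}

\begin{proof}
Suppose that $z:=\tau_\ell\in(-1,1)$. On $(-1,1)$, the function $g_\ell$ is strictly concave between jump points. Its minimizer $z$ is therefore a jump point $u_j/x_j^\ell$, with $j\neq i_\ell$ and $x_j^\ell\neq0$. Coordinate $j$ has already been updated, so $u_j>0$ and $1/z$ is the ratio of an earlier step. By symmetry, we may assume that $z>0$.

Let $p$ be the last step before $\ell$ with $\tau_p\geqslant1/z$, and let $q\in(p,\ell]$ be the first step after $p$ whose ratio $t$ is less than $1$. By Lemma \ref{lemma:break}, $-1\leqslant t<1/\tau_p\leqslant z$. Set $c:=(-t)_+$ and
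\begin{equation*}
\varphi(s):=(c-|s|)_+,\qquad\psi(s):=\big((s-t)_+-\varphi(s)\big)\mathbf{1}_{(0,z]}(s).
\end{equation*}
We have $0\leqslant\varphi(s)\leqslant(s-t)_+$, with equality on the right when $s\leqslant0$. It follows that $\psi\geqslant0$ and
\begin{equation}
\label{eq:sandwich}
(s-t)\mathbf{1}_{(t,z]}(s)\leqslant\varphi(s)+\psi(s)\leqslant(s-t)\mathbf{1}_{(t,1)}(s)\qquad\text{for all}~~s\in\mathbb{R}.
\end{equation}
We now reach a contradiction:
\begin{subequations}
\begin{align}
\frac W2(z-t)^2&=\frac W2(t^2-z^2)+(z-t)Wz\nonumber\\
&\leqslant\beta_\ell(t)-\beta_\ell(z)+(z-t)\beta_\ell'(z^+)\label{eq:heavy_a}\\
&=\int_{(t,z]}(s-t)\,d\mu_\ell(s)\label{eq:heavy_b}\\
&\leqslant\int\varphi\,d\mu_\ell+\int\psi\,d\mu_\ell\label{eq:heavy_c}\\
&\leqslant\int\varphi\,d\mu_q+\int\psi\,d\mu_q\label{eq:heavy_d}\\
&\leqslant\int_{(t,1)}(s-t)\,d\mu_q(s)<\frac W2(z-t)^2.\label{eq:heavy_e}
\end{align}
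\end{subequations}
Inequality \eqref{eq:heavy_a} combines $g_\ell(t)\geqslant g_\ell(z)$ and $g_\ell'(z^+)\geqslant0$. Integration by parts gives \eqref{eq:heavy_b}, and \eqref{eq:heavy_c} is the first half of \eqref{eq:sandwich}. In \eqref{eq:heavy_d}, the integrals of $\varphi$ are compared by Lemma \ref{lemma:excess}, which applies since $|\tau_q|\leqslant1$. As for those of $\psi$, the choice of $p$ ensures that no step in $(q,\ell]$ creates a jump point in $(0,z]$, so $\mu_\ell\leqslant\mu_q$ on that interval. Finally, \eqref{eq:heavy_e} uses the second half of \eqref{eq:sandwich}, followed by \eqref{eq:break}.
\end{proof}

The rule on ties is needed only in the next lemma.

\begin{lemma}
\label{lemma:lock}
If step $p$ comes after the first sweep, $u_{i_p}=W$, and $\tau_p\geqslant1$, then all later ratios are at least $1$.
\end{lemma}

\begin{proof}
We begin with a claim that also holds during the first sweep.

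\emph{If a coordinate $m$ with $u_m=W$ is updated with a ratio $1/a>1$, then all subsequent ratios, up to and including that of the next update of $m$, are at least $1$.}

Otherwise, let $q$ be the first of these steps with a ratio $t<1$. Lemma \ref{lemma:break} shows that $i_q\neq m$ and $-1\leqslant t<a$. Hence $\mu_q$ has mass at least $2W/a$ at $a\in(t,1)$, and \eqref{eq:break} gives $2W(a-t)/a<W(a-t)^2/2$. Then $a-t>4$, which is absurd. The claim is proved.

Suppose now that there is a first step $q>p$ with a ratio $t<1$, and let $m:=i_p$ and $k:=i_q$. After increasing $p$, we may assume that it is the last update of $m$ before $q$. Then $\tau_p=1$ by the claim, and $t\geqslant-1$ by Lemma \ref{lemma:break}.

Assume first that some step between $p$ and $q$ has a ratio greater than $1$, and let $p_1$ be the last one. Since $x_m^{p_1}=u_m$, Lemma \ref{lemma:break} applied to $p_1$ gives $k\neq m$ and $\beta_q'(1^-)\geqslant0$. Now apply Lemma \ref{lemma:slope} to $p_1$ with $s=1$. For $j=m$, the two sides of \eqref{eq:termwise} are $-W$ and $W$. Thus \eqref{eq:slope} improves to $\beta_q'(1^-)\leqslant u_k-2W<0$, a contradiction.

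Hence every coordinate $j$ updated strictly between $p$ and $q$ is set to $u_j$. Writing $\xi t-u_j=t(\xi-u_j)-(1-t)u_j$ shows that
\begin{equation}
\label{eq:delta}
\Delta_j(\xi):=|\xi t-u_j|-|\xi-u_j|\leqslant(1-t)u_j=\Delta_j(u_j)\qquad\text{for all}~~\xi\in\mathbb{R},
\end{equation}
and that the inequality is strict if $u_j>0$ and $\xi<u_j$. Therefore
\begin{subequations}
\begin{align}
0\geqslant g_q(t)-g_q(1)&=\sum_{j=1}^n\Delta_j(x_j^{q-1})-\Delta_k(x_k^{q-1})+\frac{u_k}{2}(1-t^2)\nonumber\\
&\geqslant\alpha_p(t)-\alpha_p(1)-(1-t)u_k+\frac{u_k}{2}(1-t^2)\label{eq:lock_a}\\
&\geqslant\frac{W-u_k}{2}(1-t)^2\geqslant0.\label{eq:lock_b}
\end{align}
\end{subequations}
In \eqref{eq:lock_a}, we use \eqref{eq:delta} twice: to get $\Delta_j(x_j^{q-1})\geqslant\Delta_j(x_j^p)$ for all $j$, and to bound $\Delta_k(x_k^{q-1})$ from above. In \eqref{eq:lock_b}, we use $\alpha_p(t)-\alpha_p(1)\geqslant W(1-t)^2/2$, which follows from \eqref{eq:second} because $1$ minimizes $g_p$.

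Equality must hold throughout. Thus $1$ minimizes $g_q$, $u_k=W$, and $x_k^{q-1}\geqslant u_k$. If $x_k^{q-1}=u_k$, then step $q$ leaves this coordinate unchanged, so $t=1$. If $x_k^{q-1}>u_k$, then the previous update of $k$, which exists since the first sweep is over, had a ratio greater than $1$. The claim then gives $t\geqslant1$. Both cases contradict $t<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Some step of the second sweep updates a coordinate $m$ with $u_m=W$. By Lemma \ref{lemma:heavy} and symmetry, we may assume that its ratio is at least $1$. By Lemma \ref{lemma:lock}, so are all later ratios. From the end of the third sweep on, the iterates therefore satisfy $x\geqslant u$ entrywise. At each step $q$ of the fourth sweep that has a ratio, $\beta_q$ is then nondecreasing on $[1,\infty)$. Hence $g_q$ is strictly increasing there, and $\tau_q=1$. The fourth sweep thus sets every $x_i$ to $u_i$.
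\end{proof}

\section{Proof of Theorem \ref{thm:three}}

We exhibit a trajectory and certify each step by inspecting the point that it produces.

\begin{lemma}
\label{lemma:certificate}
Let $x\in\mathbb{R}^n$ and $u_i>0$, and suppose that $\tau=x_i/u_i$ satisfies $\alpha'(\tau^-)\leqslant0\leqslant\alpha'(\tau^+)$. Then $\tau$ is the unique minimizer of $g$ if $\tau>1$, or if $|\tau|\leqslant1$ and
\begin{equation}
\label{eq:growth}
\alpha(t)-\alpha(\tau)>\frac{u_i}{2}(t-\tau)^2\qquad\text{for all}~~t\in[-1,1]\setminus\{\tau\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau>1$. As $g$ is strictly convex on $[1,\infty)$, \eqref{eq:first} shows that $\tau$ is its unique minimizer there. Moreover, $\beta'(1^+)\leqslant\beta'(\tau^-)=\alpha'(\tau^-)-\tau u_i<0$, so $g(t)\geqslant\beta(t)>\beta(1)=g(1)$ for $t<1$.

Let $|\tau|\leqslant1$. By \eqref{eq:second} and \eqref{eq:growth}, $\tau$ is the unique minimizer of $g$ on $[-1,1]$. For $t>1$ we have $g'(t^\pm)\geqslant\alpha'(t^\pm)-u_i+u_it>0$, and likewise $g'(t^\pm)<0$ for $t<-1$.
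\end{proof}

By convexity, the two conditions
\begin{equation}
\label{eq:sufficient}
\alpha'(\tau^-)<-\frac{u_i}{2}(1+\tau)\qquad\text{and}\qquad\alpha'(\tau^+)>\frac{u_i}{2}(1-\tau)
\end{equation}
imply \eqref{eq:growth} to the left and to the right of $\tau$, respectively.

\begin{proof}[Proof of Theorem \ref{thm:three}]
Let $K$ be a large integer, $c:=1-1/K$, $d:=1-1/K^2$, and $L:=132K+572$. Define $z$ by
\begin{equation}
\label{eq:z}
(L+1888)z=416+817c+8/d+(99K+400)/c.
\end{equation}
The right-hand side is $99K+1740+O(1/K)$, while $\frac34(L+1888)=99K+1845$. Hence $z<3/4$ for large $K$, and $L(3/4-z)\to105$ as $K\to\infty$.

The coordinates are grouped into eleven consecutive blocks. The first four columns of Table \ref{table} specify $u$ and $x^0$, except in block 6, where $u_i=0$ and $x_i^0=12$. We claim that for large $K$, every step of the first two sweeps has the ratio $\tau$ listed for its block.

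\begin{table}[ht]
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{rcrc|crrr|crrr}
\toprule
&&&&\multicolumn{4}{c|}{First sweep}&\multicolumn{4}{c}{Second sweep}\\
Block&Size&$u_i$&$x_i^0/u_i$&$\tau$&$S$&$\alpha'(\tau^-)$&$\alpha'(\tau^+)$&$\tau$&$S$&$\alpha'(\tau^-)$&$\alpha'(\tau^+)$\\
\midrule
1&$1$&$1$&$-c$&$-c$&$-718$&$-\infty$&$706$&$-1$&$-704$&$-98$&$704$\\
2&$1$&$816$&$-c$&$-c$&$-718$&$-\infty$&$706^*$&$3/4$&$724$&$-724$&$108$\\
3&$1$&$824$&$-c$&$z$&$724$&$-712^*$&$120$&$3/4$&$724$&$-724$&$108$\\
4&$L$&$1$&$z-108/L$&$z$&$832$&$-820$&$12$&$3/4$&$829$&$-829$&$3$\\
5&$1$&$64$&$z$&$z$&$832$&$-820$&$12$&$d$&$845$&$-13^*$&$3$\\
6&$1$&$0$&--&--&$832$&--&--&--&$845$&--&--\\
7&$1$&$312$&$1/z$&$4/3$&$832$&$0$&$0$&$1/d$&$741$&$-101$&$27$\\
8&$1$&$8$&$-1/d$&$1/d$&$848$&$0$&$0$&$1/d$&$741$&$-101$&$27$\\
9&$1$&$1000$&$z$&$-c$&$-902$&$-\infty$&$902^*$&$1/d$&$2741$&$-101$&$27$\\
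10&$99K$&$1$&$-1/c$&$-c$&$-704$&$-96$&$704$&$1/d$&$+\infty$&$-2$&$126$\\
11&$1$&$400$&$-1/c$&$-1$&$-704$&$-96$&$704$&$1/d$&$+\infty$&$-2$&$126$\\
\bottomrule
\end{tabular}
\caption{The first two sweeps. The values of $S$ and $\alpha'(\tau^\pm)$ are limits as $K\to\infty$, at the point produced by the last step of the block.}
\label{table}
\end{table}

We first explain how the entries are computed along the claimed trajectory. Let $S:=\sum_{u_j>0}x_j$. Then $\alpha'(0^\pm)=-S\pm12$ until block 6 is first updated, and $\alpha'(0^\pm)=-S$ afterwards. The other slopes follow from the jumps of size $2|x_j|$ at $u_j/x_j$. By \eqref{eq:z}, $S$ equals $832$ exactly after block 7 of the first sweep, and this determines its other values. At that moment the only jump point in $(0,4/3]$ is $3/4$, with a jump of $832$, so $\alpha'(4/3)=0$ exactly. The next step adds $16/d$ to $S$ and creates a jump of $16/d$ at $d$, so $\alpha'(1/d)=0$ exactly. In the second sweep, the one-sided derivatives at $1/d$ tend to $3$ and $131$ after block 5. In blocks 7 to 11, moving $x_i$ to $u_i/d$ adds $u_i/d-|x_i|$ to both. In the limit, this amounts to $-104$ for block 7, to $99$ for block 10, and to $0$ for the others.

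Within blocks 4 and 10, both derivatives at $\tau$ vary monotonically, starting from the values in the preceding row. The table thus shows that, for large $K$, every step satisfies $\alpha'(\tau^-)\leqslant0\leqslant\alpha'(\tau^+)$. It also shows that the steps with $|\tau|\leqslant1$ satisfy \eqref{eq:sufficient}, apart from the four starred entries. For these we verify \eqref{eq:growth} directly on the relevant side of $\tau$. The difference of its two sides vanishes at $\tau$ and is concave between jump points, so only the jump points and the endpoint need to be tested. The limits are as follows.
\begin{center}
\small
\begin{tabular}{ccccc}
\toprule
Sweep&Block&$t$&$\alpha(t)-\alpha(\tau)$&$u_i(t-\tau)^2/2$\\
\midrule
1&2&$0,~z,~1$&$706,~1253.5,~1644$&$408,~1249.5,~1632$\\
1&3&$0,~-c$&$534,~1270$&$231.75,~1261.75$\\
1&9&$3/4,~d,~1$&$1578.5,~2012,~2012$&$1531.25,~2000,~2000$\\
2&5&$3/4,~-1$&$3.25,~1482$&$2,~128$\\
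\bottomrule
\end{tabular}
\end{center}
In the second row, the test at $-c$ covers all of $[-1,-c]$, since $\alpha\geqslant\alpha(-c)$ there and $c\to1$. Lemma \ref{lemma:certificate} and induction on the steps now prove the claim.

At the start of the third sweep, moving $x_1$ from $-1$ to $1/d$ leaves the limits $-2$ and $126$ unchanged. By Lemma \ref{lemma:certificate}, step $2n+1$ sets $x_1=1/d\neq\pm u_1$, and this coordinate is not updated again until step $3n+1$. Thus $f(x^{3n})>0$. Since $f$ does not increase along the iterates, none of $x^0,\ldots,x^{3n}$ equals $\pm u$.
\end{proof}

\section{Proof of Proposition \ref{prop:local}}

The conclusion is clear if $f$ has a negative directional derivative at $x$ along some $\pm e_i$, so assume that it has none. Then $x_i=0$ whenever $u_i=0$. In particular $u\neq0$, as $x\neq\pm u$. By \eqref{eq:first}, each $r_i:=x_i/u_i$ with $u_i>0$ belongs to the interval $I$ of minimizers of $\alpha$.

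If $I$ were a singleton $\{r\}$, then we would have $x=ru$ and $\alpha(t)=|rt-1|\sum_ju_j$. This would give $r^2=1$ and $x=\pm u$. Hence $I$ has positive length. We deduce that $I\cap[-1,1]$ has positive length and contains some $r_i$. This is immediate if $|r_i|<1$ for some $i$. Otherwise $x\neq0$ and all the jump points lie in $[-1,1]$, so that $I\subset[-1,1]$.

For such an $i$ and all $t\in I\cap[-1,1]$, \eqref{eq:second} shows that replacing $x_i$ by $tu_i$ changes $f$ by $u_i(g(t)-g(r_i))=-(tu_i-x_i)^2/2$. The proposition follows with $h=|tu_i-x_i|$. \qed

\end{document}
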